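# Causal Discovery with a Convex Test for Adjacency that Is Exact for Generic Nonparametric Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether two variables are adjacent in a causal graph can take exponentially many conditional independence tests. The Differentiable Adjacency Test of Amin and Wilson replaces them with one optimization problem, but that problem is not convex, and a failed search is reported as an edge. Here we show that for generic nonparametric models a convex problem suffices. Our Convex Adjacency Test (CoAT) asks whether one variable can be simulated from the remaining variables so as to reproduce its joint law with the other. Its value is zero whenever a separating set exists. We prove the converse on every acyclic graph, with any hidden variables, for almost every set of conditional densities on $[0,1]$ drawn from a squared exponential logistic Gaussian process prior. For these models, $O(N^3)$ population-level convex programs determine the Markov equivalence class on $N$ observed variables. When the hidden variables have no parents, a second convex program also finds the pairs separated only by Verma constraints. Finally, we give a finite-sample test under a kernel regression assumption, and an inverse polynomial margin for randomly perturbed Lipschitz models.

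## 1. Introduction

Testing-based causal discovery removes the edge between two variables once it finds a set of other variables that makes them independent. The search for this set is expensive because conditioning can create dependence as well as remove it. No ordering of the tests avoids the cost: on a complete graph with $N$ nodes, an algorithm that sees only their answers needs at least $2^N-N-1$ of them (Franquesa Monés et al., 2026).

Amin and Wilson (2024) proposed to optimize over representations of the other variables in place of subsets. Their Differentiable Adjacency Test (DAT) scales well, but it meets two obstacles. First, a flexible representation can separate variables that no subset separates, so DAT only allows coordinatewise noise. Second, the search is not convex, and they show that the underlying problem is NP-hard. A search that ends at a positive value therefore does not prove that an edge exists.

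Both obstacles are demonstrated on jointly Gaussian variables, where conditional independence is a single equation. DAT is meant for flexible models, where it is infinitely many equations. Do the obstacles persist there?

Here we show that, for a standard nonparametric prior, the first obstacle almost surely disappears and the search can be made convex. We enlarge the search until it is linear in the unknown, and then prove that the enlargement introduces no false solutions. Our results are as follows.

- **Exactness.** Draw the conditional densities of any acyclic graph from a squared exponential logistic Gaussian process prior, and hide any variables. Almost surely, one convex program decides whether a separating set exists, and no representation separates a pair that has none (Theorem 4.3).
- **Graph learning.** For these models, $O(N^3)$ such programs give the Markov equivalence class, with no bound on degrees or cliques (Corollary 5.1).
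- **Verma constraints.** Under the same prior, with parentless hidden variables, $N(N-1)$ further convex programs give the skeleton of the maximal arid graph (Theorem 6.3). This skeleton can be sparser than any that conditional independence reveals.
- **Efficiency.** A sample version has a guaranteed level when the relevant regression function is close to a known kernel ball (Theorem 4.6). Lipschitz models with a fine random perturbation have an inverse polynomial margin (Theorem 4.7).

The almost sure results concern the population distribution and do not bound the margin. Some genericity is necessary, since the test can miss edges in linear Gaussian models (Example 4.5).

## 2. Related work

The best known bounds for learning from independence tests are $N^{O(s)}$ without hidden variables, where $s$ is the largest undirected clique of the essential graph (Franquesa Monés et al., 2026), and $N^{O(d)}$ with hidden variables and degree $d$ (Claassen et al., 2013). Faithfulness is known to be typical (Meek, 1995; Boeken et al., 2024). Those results concern finitely many independence statements, whereas we must exclude every representation at once.

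The quantity we minimize is classical. It is an averaged form of the deficiency of Le Cam (1964), and measures the failure of garbling in the sense of Blackwell (1953). Garbling also characterizes zero unique information (Bertschinger et al., 2014), and unique information is at most the intrinsic information of Maurer and Wolf (1999) (Rauh et al., 2019). Proposition 4.2 is a version of that bound. Margolin et al. (2006) use data processing to prune networks, and Miao et al. (2018) test a causal null through a linear equation between conditional laws. Andrews (2017) studies generic completeness of conditional expectation operators. Our contribution is the converse to Proposition 4.2 on arbitrary graphs.

Section 6 builds on the factorization of Tian and Pearl (2002) and the maximal arid graphs of Shpitser et al. (2018). Thams et al. (2023) test a specified Verma constraint by reweighting. Our program searches for the weights without knowing the graph. The cancelling characters in our proofs adapt the parity construction of Evans (2021).

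## 3. Background

Let $G$ be a directed acyclic graph on a finite set of variables $V$, of which $N$ are observed. Write $\mathrm{Pa}(v)$ and $\mathrm{Ch}(v)$ for parents and children, and $\mathrm{Fa}(v)=\{v\}\cup\mathrm{Pa}(v)$. The joint density is $p=\prod_v p_v$, where $p_v(x_v\mid x_{\mathrm{Pa}(v)})$ is the *mechanism* of $v$. Unless we say otherwise, variables take values in $[0,1]$.

Fix distinct $X,Y\in V$ and a set $Z\subseteq V\setminus\{X,Y\}$. A *representation* of $Z$ is a random variable $R$, in any standard Borel space, generated from $Z$ and independent noise. It is *separating* if $X\perp\!\!\!\perp Y\mid R$.

**Problem 3.1. (Separating set selection; Amin and Wilson, 2024)** Does some $S\subseteq Z$ satisfy $X\perp\!\!\!\perp Y\mid S$?

To speak of almost every model we use a common prior for conditional densities (see Tokdar et al., 2010).

**Definition 3.2. (Logistic Gaussian process prior)** Each mechanism is
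$$p_v(x_v\mid x_{\mathrm{Pa}(v)})=\frac{\exp g_v(x_v,x_{\mathrm{Pa}(v)})}{\int_0^1\exp g_v(t,x_{\mathrm{Pa}(v)})\,dt},$$
where the $g_v$ are independent centred Gaussian processes with squared exponential kernels, of any positive amplitudes and length scales.

This prior gives positive probability to every uniform neighbourhood of every positive continuous model on $G$.

## 4. The convex adjacency test (CoAT)

In Section 4.1 we relax Problem 3.1 to a convex problem, and in Section 4.2 we show when the relaxation is exact. Section 4.3 gives a test from samples, and Section 4.4 a setting in which it is efficient.

### 4.1 Relaxing the search to a convex problem

If $S$ separates $X$ from $Y$, we can redraw $X$ from its law given $S$ without changing its joint law with $Y$. Someone who observes all of $Z$ can do the same by ignoring $Z\setminus S$. Extra variables can destroy conditional independence, but they cannot destroy the ability to simulate. So only the largest set needs to be examined.

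**Problem 4.1. (Simulation search)** Over all Markov kernels $K$, with $X'\sim K(\cdot\mid Z)$ drawn using independent noise, compute
$$\Gamma(X,Y;Z)=\inf_K\ \mathrm{TV}\big(P_{X,Y},\,P_{X',Y}\big).$$

The law $P_{X',Y}$ is linear in $K$, so the problem is convex. CoAT reports that no separating set exists when $\Gamma>0$. We write $\Gamma_J\le\Gamma$ for the value when $X$ and $Y$ are replaced by their cells in the partition of $[0,1]$ into equal intervals $I_1,\dots,I_J$.

**Proposition 4.2. (Soundness)** For every distribution and every representation $R$ of $Z$,
$$2\,\Gamma(X,Y;Z)^2\le I(X;Y\mid R).$$

*Proof.* Generate $R$ from $Z$, and then $X'$ from $P_{X\mid R}$. The Kullback–Leibler divergence of $P_{X,Y,R}$ from $P_{X',Y,R}$ is $I(X;Y\mid R)$. Apply Pinsker's inequality and marginalize $R$. ∎

### 4.2 Exactness of the relaxation

Problem 4.1 contains the search over every neural network representation. It lets an arbitrary function of many variables try to fit a law of only two. Our main result is that it still almost surely has no accidental solution.

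**Theorem 4.3. (Exactness)** (Proof in Appendix A.2) Let $G$ be any directed acyclic graph, with mechanisms drawn from Definition 3.2. With probability one, the following are equivalent for all $X$, $Y$ and $Z$.

1. Some subset of $Z$ d-separates $X$ and $Y$.
2. Some subset of $Z$ makes $X$ and $Y$ conditionally independent.
3. Some representation of $Z$ is separating.
4. $\Gamma(X,Y;Z)=0$.

When they fail, $\Gamma_J>0$ for some $J$. These conclusions also hold on an open dense set of continuous $(g_v)_{v\in V}$ in the uniform norm.

Variables outside $Z\cup\{X,Y\}$ need not be observed. Since $\Gamma$ is unchanged by injective measurable transformations of $Z$, the set $Z$ may even be observed only through an unknown injective mixing. By Proposition 4.2, a pair with no separating set has one positive lower bound on $I(X;Y\mid R)$ that holds for all representations.

The proof treats the values of $Y$ as environments. A simulator cannot see $Y$, so it must work for every value $y$. By analyticity it keeps working when we continue the mechanisms to $y$ outside $[0,1]$. As $y$ runs along the real line, the mechanisms that involve $Y$ come arbitrarily close to every possible choice. We may therefore replace them as we like. We use this freedom to fix the value of the next unobserved variable on a path to $X$, and repeat. At the end of the path, the simulator would have to reproduce a jump at $X=1/2$ from variables that depend continuously on $X$.

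Additive noise models need no analytic continuation.

**Theorem 4.4. (Additive noise)** (Proof in Appendix A.3) Let each variable equal $g_v(x_{\mathrm{Pa}(v)})+\epsilon_v\in\mathbb R$. Suppose the $g_v$ are independent centred Gaussian processes with squared exponential or Matérn kernels, and the $\epsilon_v$ are independent Laplace, logistic or Student $t$ variables. Let $Z=V\setminus\{X,Y\}$. With probability one, $X$ and $Y$ are adjacent if and only if $\Gamma(X,Y;Z)+\Gamma(Y,X;Z)>0$.

**Example 4.5. (Linear Gaussian models are exceptional)** Let $Y$ and $\epsilon$ be independent standard normals and $X=Y+\epsilon$. Let $Z_1$ and $Z_2$ be $Y$ and $X$ plus independent Gaussian noise of variance below one. Adding further noise to $Z_1$ simulates $X$, and adding noise to $Z_2/2$ simulates $Y$. Both values of $\Gamma$ vanish although $Y\to X$.

### 4.3 Testing from samples

Fix a reproducing kernel Hilbert space of functions of $Z$, with kernel bounded by one. Let $\mathcal K$ be the set of $k=(k_1,\dots,k_J)$ with $\sum_j\|k_j\|\le B$. We read $k_j(Z)$ as the probability that $X'\in I_j$. Writing $t_-=\max(-t,0)$, define
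$$\mathcal L(k)=\frac12\sum_{i,j}\Big|E\big[1_{Y\in I_i}(1_{X\in I_j}-k_j(Z))\big]\Big|+\frac12E\Big[2\sum_jk_j(Z)_-+\Big|\sum_jk_j(Z)-1\Big|\Big].$$
Let $\hat\Gamma$ be the minimum over $\mathcal K$ of its empirical version from $n$ independent samples. Projecting each $k_j$ onto the span of the sample kernel functions turns this into a second order cone program of size polynomial in $n$ and $J$.

**Theorem 4.6. (Level and power)** (Proof in Appendix A.4) Let
$$\tau=\frac{J+B\sqrt J+12B+(3+5B)\sqrt{\log(1/\alpha)}}{\sqrt n}.$$
For every distribution, both of the following hold with probability at least $1-\alpha$.

1. $\hat\Gamma\ge\Gamma_J-\tau$.
2. If $S\subseteq Z$ is separating and some $k\in\mathcal K$ has $\sum_jE|k_j(Z)-P(X\in I_j\mid S)|\le\eta$, then $\hat\Gamma\le2\eta+\tau$.

Reporting an edge when $\hat\Gamma>2\eta+\tau$ thus has level $\alpha$ under the null in part 2. It has power $1-\alpha$ once $\Gamma_J>2\eta+2\tau$. The dimension of $Z$ does not appear in $\tau$.

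### 4.4 CoAT is efficient on perturbed models

Theorem 4.6 is useful when the margin $\Gamma_J$ is not too small. We bound it by a smoothed analysis in the sense of Spielman and Teng (2004).

Take base mechanisms $p_v^0\ge c>0$ whose logarithms are $L$-Lipschitz in each coordinate. For even $J$, group the cells into consecutive pairs, called blocks. Let $b(t)$ be the block containing $t$, and let $\chi(t)$ be $+1$ on its first cell and $-1$ on its second. With independent uniform signs $\xi^{uv}_{ij}$, set
$$p_v=p_v^0+\sigma\sum_{u\in\mathrm{Pa}(v)}\xi^{uv}_{b(x_u),b(x_v)}\,\chi(x_u)\chi(x_v),\qquad 0<\sigma\le\frac{c}{2N^2}.$$
These are again mechanisms. In this subsection all variables are observed.

**Theorem 4.7. (Polynomial margin)** (Proof in Appendix A.5) On any directed acyclic graph, with probability at least
$$1-\frac{32N^2}{\sigma}\sqrt{\frac{(1+NL)\log J}{J}},$$
every ordered pair of adjacent variables has $\Gamma_J(X,Y;V\setminus\{X,Y\})\ge\sigma/4$.

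Suppose also that each function $x\mapsto p^0_v(t\mid x_{\mathrm{Pa}(v)})$ has norm at most $B_0$ for a known, efficiently computable kernel on $[0,1]^V$ bounded by one. On the event above, given $B_0$, $J$ and $\sigma$, CoAT recovers the skeleton with probability $1-\alpha$. Its time and sample size are polynomial in $N$, $J$, $B_0$, $1/\sigma$ and $\log(1/\alpha)$.

A resolution $J$ polynomial in $N$, $L$ and $1/\sigma$ makes the first probability at least $0.99$.

## 5. Learning a graph with CoAT (CoAT-Graph)

To orient edges we need the separating sets themselves. For each pair, CoAT-Graph starts with $Z$ equal to all other observed variables, and keeps the edge if $\Gamma>0$. Otherwise it passes once through $Z$, deleting each variable whose deletion leaves $\Gamma=0$.

**Corollary 5.1.** Under Definition 3.2, with any hidden variables, the signs of at most $\binom N2(N-1)$ values of $\Gamma$ almost surely determine the partial ancestral graph of the observed variables. If no variable is hidden, they determine the Markov equivalence class of $G$.

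*Proof.* By Theorem 4.3 the edges kept are the pairs with no observed separating set. For any other pair, the final set $S$ contains a d-separating set $S'$. A variable in $S\setminus S'$ would have been deleted when it was examined, so $S=S'$. The skeleton and one separating set per missing edge are the only inputs to the complete orientation rules (Spirtes et al., 1993; Zhang, 2008). ∎

## 6. Learning beyond conditional independence

Consider $X\to Z_1\to Z_2\to Y$ with a hidden common cause of $Z_1$ and $Y$. No observed set d-separates $X$ and $Y$. Yet $\int p(y\mid x,z_1,z_2)\,p(z_1\mid x)\,dz_1$ does not depend on $x$. This is a Verma constraint. Writing it down takes knowledge of the graph, but it has a consequence that does not: some mixture of conditional laws of $Y$ is the same for all $x$.

**Problem 6.1. (Balancing search)** Let $Z$ be all observed variables other than $X$ and $Y$. Over probability measures $\mu_-$ on $\{(x,z):x\le1/3\}$ and $\mu_+$ on $\{(x,z):x\ge2/3\}$, compute
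$$\Delta(X,Y)=\min_{\mu_-,\mu_+}\int_0^1\Big|\int p(y\mid x,z)\,d(\mu_--\mu_+)\Big|\,dy.$$

This problem is also convex. For positive continuous mechanisms the minimum is attained, by weak compactness.

In this section hidden variables have no parents. Join two observed variables by a bidirected edge when they share a hidden parent.

**Definition 6.2.** The variables $X$ and $Y$ are *densely connected* if, possibly after exchanging them, some set $C$ of observed variables has three properties:

- it is connected by bidirected edges within $C$;
- $Y\in C$ and $X\in C\cup\mathrm{Pa}(C)$;
- every member of $C\setminus\{X,Y\}$ has a child in $C$.

This restates the definition of Shpitser et al. (2018), which uses the closures of $\{Y\}$ and $\{X,Y\}$; any such $C$ lies inside one of them. Densely connected pairs are the edges of the maximal arid graph. They are exactly the pairs with no nested Markov constraint between them (Evans, 2021, Section 4).

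**Theorem 6.3.** (Proof in Appendix A.6) Suppose hidden variables have no parents.

1. If $X$ and $Y$ are not densely connected, then $\min\{\Delta(X,Y),\Delta(Y,X)\}=0$ for all positive continuous mechanisms.
2. If they are densely connected, then $\max\{\Delta(X,Y),\Delta(Y,X)\}>0$ almost surely under Definition 3.2. In fact both values are almost surely positive.

Two convex programs per pair therefore recover the skeleton of the maximal arid graph.

## 7. Conclusion

For almost every model under a squared exponential logistic Gaussian process prior, searching over subsets, searching over arbitrary representations and solving one convex program all give the same answer.

The main open question is the size of the margin. Our proofs give no bound under Definition 3.2, and Example 4.5 suggests that it will be very small near linear Gaussian models. We have not run experiments, and Theorem 4.4 does not cover Gaussian noise. Because CoAT is sound for every distribution, it may be most useful alongside DAT: a successful DAT search exhibits a separation, and a positive value of $\Gamma$ proves that there is none.

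## A. Theory

### A.1 Two properties of the prior

After rescaling, a squared exponential process has the expansion
$$g(x)=e^{-|x|^2/2}\sum_a\zeta_a\frac{x^a}{\sqrt{a!}},\tag{1}$$
over multi-indices $a$, with independent standard normal $\zeta_a$. Almost surely $|\zeta_a|=O(1+|a|)$, so the series converges locally uniformly and $g$ extends to an entire function. The basis functions span a dense subspace of the continuous functions on any cube. Hence $g$ has full support there.

Functions below may be complex valued. A function $q_v$ has *mass* $m_v$ if $\int_0^1q_v\,dx_v$ equals the constant $m_v$ for all values of its other arguments.

**Lemma A.1. (Replacement)** Under Definition 3.2, the following holds almost surely, simultaneously for all $u\in V$, all $T\subseteq\{u\}\cup\mathrm{Ch}(u)$, and all bounded linear functionals $\ell$ on $C([0,1]^{V\setminus\{u\}})$. Suppose that
$$s\mapsto\ell\Big(\prod_{v\in T}p_v\big|_{x_u=s}\Big)$$
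is constant on $[0,1]$. For $v\in T$, let $q_v$ be a continuous function of $x_{\mathrm{Fa}(v)\setminus\{u\}}$, with some mass $m_v$ if $v\ne u$. If $u\in T$ or some $m_v=0$, then $\ell(\prod_{v\in T}q_v)=0$.

*Proof.* The formula for $p_v$ makes sense for every real $x_u=s$. Its denominator is positive, so it stays nonzero for complex $s$ near any real point, uniformly over the other coordinates in $[0,1]$. The displayed function is therefore real analytic on $\mathbb R$, and equals one constant $\gamma$ on all of $\mathbb R$.

The slices $(g_v|_{x_u=n})_{v\in T}$, for $n=1,2,\dots$, form a stationary Gaussian sequence in a separable space of continuous functions. Covariances of point evaluations tend to zero with the lag, so the sequence is mixing. Its marginal law has full support. By the ergodic theorem it almost surely visits every member of a countable base of open sets. This event does not depend on $\ell$.

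Taking limits of slices gives $\ell(\prod q_v)=\gamma$ whenever $q_u$ is a positive continuous function and the other $q_v$ are positive continuous functions of mass one. If $u\in T$, doubling $q_u$ shows that $\gamma=0$.

A continuous function of mass $m$ is a linear combination of positive functions of mass one, with coefficients summing to $m$. For real $q$ and large $M$, use
$$q=M\cdot\frac{q-m+M}{M}+(m-M)\cdot1,$$
and treat imaginary parts in the same way. Any continuous $q_u$ is a linear combination of positive functions. By multilinearity, $\ell(\prod q_v)$ is zero if $u\in T$, and is $\gamma\prod_v m_v$ otherwise. ∎

**Lemma A.2. (Nonvanishing)** Let $\Theta$ be a function of $g=(g_v)_v$ that is continuous in the uniform norm on the unit cubes and real analytic on every finite-dimensional affine subspace. If $\Theta$ is not identically zero, then $\Theta(g)\ne0$ almost surely.

*Proof.* Enumerate the terms of all the expansions (1) as $g=\sum_i\zeta_ie_i$, and put $g^{>n}=\sum_{i>n}\zeta_ie_i$. By density, some finite combination $h$ of the $e_i$ has $\Theta(h)\ne0$. The event $E_n=\{\Theta(h+g^{>n})\ne0\}$ then has probability tending to one. For large $n$, condition on a value of $g^{>n}$ in $E_n$. Now $\Theta(g)$ is a nonzero analytic function of $\zeta_1,\dots,\zeta_n$, so it vanishes with probability zero. ∎

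### A.2 Proof of Theorem 4.3

The Markov property gives $1\Rightarrow2$, the implication $2\Rightarrow3$ is immediate, and Proposition 4.2 gives $3\Rightarrow4$. There are finitely many triples $(X,Y,Z)$. So it suffices to fix one for which statement 1 fails, and to show that almost surely some $\Gamma_J$ is positive.

**An exact simulator.** Suppose $\Gamma_J=0$ for every power of two $J\ge2$. For each such $J$, take a simulator with error at most $1/J$, and consider its probability, given $Z$, of producing a cell above $1/2$. These functions have a weak-$*$ limit point $k$ in $L^\infty(P_Z)$, with $0\le k\le1$. The variable $1_{X>1/2}-k(Z)$ has mean zero on every dyadic interval for $Y$. Hence
$$E\big[1_{X>1/2}-k(Z)\mid Y\big]=0.\tag{2}$$

**A path.** Let $A$ be the set of ancestors of $X$ and $Y$, including both. Since $Z\cap A$ does not d-separate them, the moral graph of $G[A]$ has a path from $Y$ to $X$ that avoids $Z$ (Lauritzen et al., 1990). Take a shortest one, $Y=u_0,u_1,\dots,u_m=X$. It has no chords. Let $U$ be its vertex set and $D=A\setminus U$.

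For $i<m$, define the disjoint sets
$$T_i=\{v\in V:\ u_i\in\mathrm{Fa}(v),\ \ u_j\notin\mathrm{Fa}(v)\text{ for all }j<i\}.$$
Choose a *link* $v_i\in A$ whose family contains $u_i$ and $u_{i+1}$. If these two are adjacent in $G$, take the head of their edge. Otherwise take a common child in $A$, which lies in $D$ because the path has no chords. The family of $v_i$ is a clique of the moral graph containing $u_{i+1}$, so it contains no $u_j$ with $j<i$. Thus $v_i\in T_i$.

**Replacement factors.** For each $w\in D$ choose a child $w^+\in A$. For every $v\in V$ put
$$r_v=\exp\Big(2\pi\mathrm i\Big(\sum_{w\in D:\,w^+=v}x_w-1_{v\in D}\,x_v\Big)\Big).\tag{3}$$
Then $r_v$ depends only on the coordinates in $D\cap\mathrm{Fa}(v)$. It has mass zero for $v\in D$ and equals one for $v\notin A$. Each $x_w$ appears once with each sign, so $\prod_vr_v=1$.

Let $F_i$ be the product $\prod_vp_v$ with $p_v$ replaced by $r_v$ for all $v\in T_0\cup\dots\cup T_{i-1}$. Define
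$$h_i(s)=\int\Big[\big(1_{x_X>1/2}-k(x_Z)\big)F_i\Big]_{x_{u_i}=s}\,dx_{V\setminus\{u_i\}}.$$

**Propagation.** We claim that each $h_i$ is constant almost everywhere. For $i=0$ this is (2). Suppose it holds for some $i<m$.

Since $u_i\notin Z\cup\{X\}$, the only factors of the integrand that involve $x_{u_i}$ are the $p_v$ with $v\in T_i$. So $h_i(s)=\ell(\prod_{v\in T_i}p_v|_{x_{u_i}=s})$ for a bounded linear functional $\ell$. In particular $h_i$ is continuous, and so constant everywhere.

Take any continuous $\beta$ with $\int_0^1\beta=0$. Set $q_{v_i}=\beta(x_{u_{i+1}})\,r_{v_i}$, and $q_v=r_v$ for the other $v\in T_i$. We check the mass of $q_v$ for each child $v\in T_i$ of $u_i$.

- If $v\notin A$, then $q_v=1$.
- If $v\in D$, the mass is zero, because $\beta(x_{u_{i+1}})$ does not involve $x_v$.
- If $v\in U$, then $v=u_{i+1}$, by the absence of chords and the definition of $T_i$. So $v$ is the link, and its mass is $r_v\int\beta=0$.

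The link is either $u_i$ itself or a child of mass zero. Lemma A.1 therefore gives
$$0=\ell\Big(\prod_{v\in T_i}q_v\Big)=\int_0^1\beta(s)\,h_{i+1}(s)\,ds.$$
As $\beta$ was arbitrary, $h_{i+1}$ is constant almost everywhere. This proves the claim.

**The jump.** For $i=m$ we have $h_m(s)=1_{s>1/2}\,a(s)-b(s)$, where
$$a(s)=\int F_m|_{x_X=s},\qquad b(s)=\int k\,F_m|_{x_X=s}.$$
Both functions are continuous, so the claim forces $a(1/2)=0$.

The number $\Theta(g)=a(1/2)$ does not involve $k$, and it satisfies the regularity conditions of Lemma A.2. To see that it is not identically zero, use the mechanisms
$$p_v=1+\tfrac12\mathrm{Re}\,r_v\quad(v\in D),\qquad p_X=1+\tfrac12\mathrm{Re}\big(r_Xe^{2\pi\mathrm i(x_X-1/2)}\big),$$
and $p_v=1$ otherwise. The mechanisms of $u_0,\dots,u_{m-1}$ have all been replaced in $F_m$. So at $x_X=1/2$, the factor of $F_m$ belonging to any $v$ is a nonnegative combination of characters of the torus, in which $r_v$ has a positive coefficient. Expand the product. Every term has a nonnegative integral, and the term $\prod_vr_v=1$ has a positive one. Hence $\Theta>0$ for these mechanisms.

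By Lemma A.2, $\Theta(g)\neq0$ almost surely. So almost surely (2) has no solution, and some $\Gamma_J$ is positive.

**Openness and density.** Each $\Gamma_J$ is continuous in the joint law under total variation, and hence in $g$. The set of $g$ for which every triple failing statement 1 has some $\Gamma_J>0$ is therefore open. It has probability one under a prior of full support, so it is dense. ∎

### A.3 Proof of Theorem 4.4

Nonadjacent variables have a separating set, so both values vanish. Suppose $Y\to X$ and $\Gamma(X,Y;Z)=0$. Weak-$*$ compactness gives $0\le k\le1$ with $E[1_{X>0}-k(Z)\mid Y]=0$.

Each listed noise density $\varphi$ has three properties. Its logarithm is Lipschitz, say with constant $L$. The ratio $\varphi(y-a)/\varphi(y)$ tends to $e^{\lambda a}$ as $y\to\infty$, for some $\lambda\ge0$. Its Fourier transform has no zeros.

Let $W$ be the nondescendants of $Y$, excluding $Y$. Their density given $Y=y$ is
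$$\nu_y\propto p(x_W)\,\varphi_Y(y-g_Y)/\varphi_Y(y).$$
The right side is at most $p(x_W)e^{L|g_Y|}$. This is almost surely integrable, by Fubini's theorem and the independence of $g_Y$ from the mechanisms of $W$. So $\nu_y$ is pointwise continuous in $y$, and converges pointwise to a density $\nu$ as $y\to\infty$. By Scheffé's lemma the law of $(X,Z)$ given $Y=y$ is continuous in total variation. The equation for $k$ thus holds at every $y$.

As in Lemma A.1, the slices $(g_v|_{x_Y=n})_{v\in\mathrm{Ch}(Y)}$ form a mixing sequence. Both kernel families have positive spectral densities, so the slices have full support for locally uniform convergence. Almost surely, for every $t\in\mathbb R$, there is a subsequence on which the slice of $g_X$ tends to the constant $t$ and the other slices tend to zero.

Along this subsequence the conditional density converges pointwise, and so in $L^1$, to $\varphi_X(x-t)\,\rho_x(z)$. Here $\rho_x$ is the product of $\nu$ and the limiting mechanisms of the other strict descendants of $Y$. It is a probability density in $z$, is continuous in $x$, and does not depend on $t$. Thus $h(x)=\int k\rho_x$ is continuous, and
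$$\int\varphi_X(x-t)\big(1_{x>0}-h(x)\big)\,dx=0\quad\text{for all }t.$$
By Wiener's theorem the translates of $\varphi_X$ span a dense subspace of $L^1$. So $h(x)=1_{x>0}$ almost everywhere, contradicting continuity. ∎

### A.4 Proof of Theorem 4.6

The bracket in the second term of $\mathcal L$ bounds the $\ell_1$ distance from $k(Z)$ to the probability simplex. Moving $k$ to the simplex therefore shows that $\mathcal L(k)\ge\Gamma_J$. For the $k$ in part 2, the two terms are at most $\eta/2$ and $3\eta/2$. It remains to show that $\sup_{\mathcal K}|\hat{\mathcal L}-\mathcal L|\le\tau$ with probability $1-\alpha$.

Let $\Phi$ be the feature map. Twice the deviation of the first term is at most
$$\sum_{i,j}\big|(\hat E-E)1_{Y\in I_i}1_{X\in I_j}\big|+B\sum_i\big\|(\hat E-E)1_{Y\in I_i}\Phi(Z)\big\|.$$
By Cauchy–Schwarz its expectation is at most $(J+B\sqrt J)/\sqrt n$.

For a 1-Lipschitz function $\psi$, symmetrization and contraction (Ledoux and Talagrand, 1991) give
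$$E\sup_{\|f\|\le B}|(\hat E-E)\psi(f)|\le4B/\sqrt n.$$
Apply this to $\psi(t)=|t-1|$, and to $\psi(t)=t_-$ using positive homogeneity. Twice the expected deviation of the second term is then at most $12B/\sqrt n$.

Changing one sample changes $\hat{\mathcal L}(k)$ by at most $(3+5B)/(2n)$. McDiarmid's inequality completes the proof. ∎

### A.5 Proof of Theorem 4.7

Fix an ordered adjacent pair $X,Y$. Let $v$ be the head of their edge and $\phi(x,y)\in\{\pm1\}$ its perturbation table. Then
$$p=p^-+\sigma\phi\,p^\circ,$$
where $p^-$ omits this one table and $p^\circ$ gives $v$ the uniform mechanism. Both are probability densities and are independent of $\phi$.

A density on $[0,1]$ with an $NL$-Lipschitz logarithm is at most $1+NL$. The perturbations multiply a joint density by a factor between $1/2$ and $e^{1/2}$. So under $p^-$ and $p^\circ$, the density of any variable given all the others is at most $\Lambda=4(1+NL)$. Define
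$$a=E^-\max_{x'}\big|E^-[\phi(x',Y)\mid X,Z]\big|,$$
$$a'=E^\circ\max_{x':\,b(x')\ne b(X)}\big|E^\circ[\phi(x',Y)\phi(X,Y)\mid X,Z]\big|.$$

Since $\phi^2=1$, we have $E\phi(X,Y)=E^-\phi+\sigma\ge\sigma-a$. For any simulator,
$$E\phi(X',Y)\le\int\max_{x'}\Big(\int\phi(x',y)\,p(x,y,z)\,dx\,dy\Big)dz\le a+\sigma\big(a'+2\Lambda/J\big).$$
The last term accounts for $X$ lying in the block of $x'$. As $\phi$ is constant on cells and $\sigma\le1$,
$$2\Gamma_J\ge\sigma-(2a+a'+2\Lambda/J).$$

Each inner expectation in $a$ or $a'$ is a sum of independent signs, one per block of $Y$, whose squared coefficients sum to at most $2\Lambda/J$. Up to sign, each maximum runs over at most $J/2$ such sums. The sub-Gaussian maximal inequality bounds the means of $a$ and $a'$ by $\varepsilon=2\sqrt{\Lambda\log J/J}$.

We may assume $\varepsilon\le1$, since otherwise the claim is empty. Then $2\Lambda/J\le\varepsilon$, and Markov's inequality gives $P(\Gamma_J<\sigma/4)\le8\varepsilon/\sigma$. A union bound over ordered pairs proves the first statement.

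For the second, average the given kernel with the kernel that returns the fraction of coordinates lying in the same cell. Set the $X$ and $Y$ coordinates to zero. Order a nonadjacent pair so that $Y$ is not a descendant of $X$. Then $\mathrm{Pa}(X)$ is separating, and the functions $k_j=\int_{I_j}p_X(t\mid\cdot)\,dt$ satisfy $\sum_j\|k_j\|\le\sqrt2(B_0+\sqrt J)$.

Apply Theorem 4.6 with this $B$, with $\eta=0$, with level $\alpha/N^2$, and with $n$ large enough that $\tau\le\sigma/16$. Solve each program to accuracy $\sigma/32$. Keeping an edge when both orders give a value above $\sigma/8$ recovers the skeleton. ∎

### A.6 Proof of Theorem 6.3

Let $H$ be the set of hidden variables.

**Part 1.** Name the pair so that $Y$ is not an ancestor of $X$. For an observed set $C$, let $Q_C=\int\prod_{v\in C\cup H}p_v\,dx_H$. This is a positive function of the observed coordinates in $C\cup\mathrm{Pa}(C)$. Let $\mathcal C_x$ be the closed convex cone generated by the functions $y\mapsto p(x,y,z)$ as $z$ varies.

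Start with $C$ equal to all observed variables. We shrink $C$ while keeping $Y\in C$ and $Q_C(x,\cdot,z)\in\mathcal C_x$ for all $x,z$.

- If some $w\in C\setminus\{X,Y\}$ has no child in $C$, remove it. This is allowed because $Q_{C\setminus\{w\}}=\int Q_C\,dx_w$.
- If there is no such $w$, then $Y$ has no child in $C$, since following children would lead to $X$. Replace $C$ by the bidirected component $C'$ of $Y$ within $C$. This is allowed because $Q_C=Q_{C'}Q_{C\setminus C'}$, and the second factor is positive and free of $y$.

When neither step changes $C$, the absence of a dense connection gives $X\notin C\cup\mathrm{Pa}(C)$. So $Q_C$ does not depend on $x$. Fix $z$ and normalize $Q_C$ in $y$. The resulting density lies in the closed convex hull of $\{p(\cdot\mid x,z')\}_{z'}$ for every $x$. Hence $\Delta(X,Y)=0$.

**Part 2.** We show that $\Delta(X,Y)>0$ for either naming of a densely connected pair. Let $C$ be a witness in Definition 6.2. In either naming, $C$ is bidirected-connected, both $X$ and $Y$ lie in $C\cup\mathrm{Pa}(C)$, and every member of $D=C\setminus\{X,Y\}$ has a child in $C$.

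Suppose $\Delta(X,Y)=0$. The signed measure $\nu=(\mu_--\mu_+)/p(x,z)$ then satisfies
$$\int p(x,y,z)\,d\nu(x,z)=0\quad\text{for all }y\in[0,1].\tag{4}$$

Choose a child $w^+\in C$ for each $w\in D$, and define $r_v$ by (3). Multiply one of these factors by $\cos(\pi x_X)$: that of $X$ if $X\in C$, and otherwise that of a child of $X$ in $C$. Now every $r_v$ with $v\in C\setminus\{Y\}$ has mass zero, $r_v=1$ outside $C$, no $r_v$ involves $x_Y$, and $\prod_vr_v=\cos(\pi x_X)$.

Put $u_0=Y$ and $T_0=\{Y\}\cup\mathrm{Ch}(Y)$. This set meets $C$. Write $T_{\le i}=T_0\cup\dots\cup T_i$. While $T_{\le i-1}$ does not cover $C$, connectedness gives a new hidden variable $u_i$ with one child $v_i\in C\cap T_{\le i-1}$ and another in $C\setminus T_{\le i-1}$. Put $T_i=(\{u_i\}\cup\mathrm{Ch}(u_i))\setminus T_{\le i-1}$. It contains $u_i$, because $u_i$ has no parents. Let $m$ be the last index.

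We claim that for $0\le i\le m$ and all continuous functions $\beta_j$,
$$\int\prod_{v\in T_{\le i}}r_v\prod_{j>i:\ v_j\in T_{\le i}}\beta_j(x_{u_j})\prod_{v\notin T_{\le i}}p_v\ dx_H\,d\nu=0.\tag{5}$$

At stage $i$ we apply Lemma A.1 with $u=u_i$, $T=T_i$ and $q_v=r_v\prod_{j:\,v_j=v}\beta_j(x_{u_j})$. For a child $v\in T_i$ of $u_i$, this has mass zero if $v\in C$ and equals one otherwise. For $i=0$ the hypothesis of the lemma is (4). For $i>0$, the function $\beta_i$ in the previous instance of (5) is arbitrary, so that integral vanishes at each fixed value of $x_{u_i}$. This is again the hypothesis. In both cases the conclusion is (5).

At $i=m$, equation (5) reads
$$\int\cos(\pi x)\Big(\int\prod_{v\notin T_{\le m}}p_v\,dx_H\Big)\,d\nu(x,z)=0.$$
The inner integral is positive. Also $\cos(\pi x)\ge1/2$ on the support of $\mu_-$, and $\cos(\pi x)\le-1/2$ on the support of $\mu_+$. The left side is therefore strictly positive, a contradiction. ∎
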